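# Minimax Dynamic Regret of Online Distributed Optimization With Strongly Pseudoconvex-Sum Cost Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies online distributed optimization over time-varying directed graphs when only the sum of the local costs is strongly pseudoconvex. For this problem, Lu, Jing, and Wang gave a dynamic regret bound of order $T^{3/4}\sqrt{(1+\Theta_T)\ln T}$, where $\Theta_T$ is the path length of the minimizers. We propose a deterministic algorithm with regret $O(1+\Theta_T\ln T/\ln\ln T)$. Each agent evaluates at most one gradient and transmits at most one vector per round, and neither $T$ nor $\Theta_T$ is known. We also prove that the factor $\ln T/\ln\ln T$ is unavoidable on every polytope when costs are observed only at the selected states. More generally, the minimax regret is determined jointly in the horizon, the path length, and the strong pseudomonotonicity modulus of the gradients.**

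***Index Terms*—Dynamic regret, lower bounds, multiagent systems, online distributed optimization, pseudoconvexity.**

## I. Introduction

In online distributed optimization, agents in a network follow the minimizer of a changing sum of costs, while each of them observes one summand after making its decision. Performance is measured by the dynamic regret, usually in terms of the horizon $T$ and the path length $\Theta_T$ of the minimizers.

Most results concern convex costs. In [2], distributed mirror descent with a tuned step attains $O(\sqrt{T(1+\Theta_T)})$. For smooth strongly convex costs, a single learner attains $O(1+\Theta_T)$ [3]. In [4], this rate is extended to networks with an additional gradient variation term. In [5], that term is absent, but $O(\ln t)$ consensus steps are performed in round $t$.

Strongly pseudoconvex sums were treated by Lu, Jing, and Wang [1]. Their bound $O(T^{3/4}\sqrt{(1+\Theta_T)\ln T})$ is sublinear when $\Theta_T=o(\sqrt T/\ln T)$, and they left its reduction open. In [6], the model is extended to coupled constraints. In [7], normalized gradient descent attains $O(\sqrt{T(1+\Theta_T)})$ for weakly pseudoconvex losses, and a distributed variant is studied in [8]. Quasar-convex losses are considered in [9] and [10]. Quasar-convexity keeps the gradient large far from the minimizer. Strong pseudoconvexity does not, so the size of the gradient may say nothing about the distance to be traveled.

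In this paper, we reduce the bound of [1] to $O(1+\Theta_T\ln T/\ln\ln T)$, with no further condition on the costs, the constraint set, or the graphs, and we prove a matching lower bound. The proof in [1] also uses strong pseudomonotonicity of the gradients, with a modulus that does not follow from the stated assumptions (see Section V). Our bound does not need this property. When it does hold, we obtain $O(1+\Theta_T)$ and the optimal dependence on the modulus. To our knowledge, neither the nearly linear upper bound nor the lower bound was known for this class, even for one agent.

Several ingredients are borrowed. Normalized steps for quasiconvex functions go back to Nesterov; see [11]. Relaying in dynamic graphs is standard [12]. Raising and lowering a guessed scale is used in [13] to track a scalar from binary feedback, with logarithmic overheads. The new ingredients are an angle estimate for projected gradient residuals that remains valid on the boundary, a distance test that tolerates moving minimizers, and the lower bound construction.

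Section II collects preliminaries, and Section III describes the problem and the algorithm. Section IV states and proves the main results. Section V works out an example, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\Pi$ is the projection onto the constraint set $X$. We read $b/0=\infty$ for $b>0$. For $z\ge1$, we use the increasing function
$$\Lambda(z)=\frac{\ln(16+z)}{\ln\ln(16+z)}.$$

## II. Preliminaries

### A. Pseudoconvex Analysis

Let $X\subset\mathbb R^m$ be compact and convex. We use the same definitions as [1].

*Definition 1:* A differentiable function $f$ is $\mu$-strongly pseudoconvex on $X$, where $\mu>0$, if for all $x,y\in X$,
$$\langle\nabla f(x),y-x\rangle\ge0\ \Longrightarrow\ f(y)-f(x)\ge\tfrac\mu2\|y-x\|^2 .$$

*Definition 2:* The map $\nabla f$ is $\theta$-strongly pseudomonotone on $X$, where $\theta>0$, if for all $x,y\in X$,
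$$\langle\nabla f(x),y-x\rangle\ge0\ \Longrightarrow\ \langle\nabla f(y),y-x\rangle\ge\theta\|y-x\|^2 .$$

*Lemma 1:* A $\mu$-strongly pseudoconvex function $f$ has a unique minimizer $p$ on $X$. For all $x\in X$ and $\eta>0$, we have $p=\Pi(p-\eta\nabla f(p))$ and
$$f(x)-f(p)\ge\tfrac\mu2\|x-p\|^2,\qquad\langle\nabla f(x),x-p\rangle\ge0. \tag{1}$$

*Proof:* Any minimizer satisfies $\langle\nabla f(p),x-p\rangle\ge0$ on $X$. This gives the fixed point equation, the first inequality, and uniqueness. If the second inequality failed, Definition 1 would give $f(p)>f(x)$. ■

### B. Basic Graph Theory

The agents have labels in $\mathcal V=\{1,\dots,n\}$. In round $t$, a message of agent $j$ reaches agent $i$ if $(j,i)\in\mathcal E(t)$, and it can be used from round $t+1$ on.

*Assumption 1:* For some positive integer $B$ and every $k\ge0$, the directed graph on $\mathcal V$ with edge set $\bigcup_{t=kB}^{(k+1)B-1}\mathcal E(t)$ is strongly connected.

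The doubly stochastic weights assumed in [1] are not needed.

*Lemma 2:* Suppose that one agent holds a vector, and that every agent holding it transmits it in every round. Under Assumption 1, all agents hold it after $nB$ rounds.

*Proof:* Any $nB$ consecutive rounds contain $n-1$ complete windows $\{kB,\dots,(k+1)B-1\}$. If the set of holders at the start of a window is not $\mathcal V$, some edge leaves this set during the window. Hence the set gains an agent. ■

## III. Problem Formulation

### A. Online Distributed Optimization

In round $t=0,1,\dots$, agent $i$ selects $x_i(t)\in X$ and then observes $\nabla f_i^t(x_i(t))$. The global cost is $f^t=\sum_{i=1}^nf_i^t$.

*Assumption 2:* $X$ is compact and convex, with diameter $\kappa>0$. Each $f_i^t$ is twice differentiable, with $\|\nabla f_i^t\|\le\delta$ and $\|\nabla^2f_i^t\|\le\sigma$ on $X$.

*Assumption 3:* Each $f^t$ is $\mu$-strongly pseudoconvex on $X$.

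Let $x^*(t)$ minimize $f^t$ on $X$. The dynamic regret and the path length are
$$\mathcal R_i^d(T)=\sum_{t=0}^T\big[f^t(x_i(t))-f^t(x^*(t))\big],\qquad \Theta_T=\sum_{t=0}^T\|x^*(t+1)-x^*(t)\|.$$

We write $\theta\ge0$ for a common strong pseudomonotonicity modulus of the maps $\nabla f^t$. The value $\theta=0$ means that nothing is assumed, and it is always allowed.

The relative interior of $X$ is nonempty. We can therefore fix $c\in X$ and $a\in(0,1/2]$ such that $X$ contains every point of its affine hull within distance $a\kappa$ of $c$.

### B. Normalized Residual-Based Online Distributed Algorithm

Let $L=\max\{n\sigma,\mu\}$, which is a Lipschitz constant of each $\nabla f^t$ on $X$. Set
$$\beta=\frac{a\mu}{288L},\quad \nu=\frac{a\beta}{4},\quad \eta=\frac{\nu}{2L},\quad N=\Big\lceil\frac{144}{\nu^2}\Big\rceil,\quad \tau=n^2B+1. \tag{2}$$
Then $\beta\le1/576$, $\nu\le\beta/8$, and $\eta\mu=36\beta^2$. The algorithm also uses multipliers $M(t)\ge2$ and minimum radii $\omega(t)\in(0,\kappa]$. It has three nested levels.

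*Blocks:* A block lasts $\tau$ rounds, during which all agents select the same point $x$. In its first round $t$, agent $j$ records $\nabla f_j^t(x)$. The remaining rounds form $n$ slots of length $nB$, and the vector of agent $j$ is relayed in slot $j$. By Lemma 2, every agent knows $\nabla f^t(x)$ when the block ends. All agents can therefore carry out the following updates identically.

*Trials:* A trial has an anchor $u\in X$ and a radius $R>0$, and it starts at $x_0=u$. For $k=0,1,\dots$, the agents run a block at $x_k$, obtain the global gradient $g_k$, and compute
$$v_k=x_k-\Pi(x_k-\eta g_k),\qquad x_{k+1}=\Pi\Big(x_k-\frac{\nu R}{24}\,\frac{v_k}{\|v_k\|}\Big), \tag{3}$$
with $x_{k+1}=x_k$ if $v_k=0$. If $\|x_{k+1}-u\|>R$, the trial stops and is said to *escape*. Otherwise, if $k+1=N$, it stops and is said to *settle*. Every point selected during the trial is within distance $R$ of $u$.

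*Stages:* Stage $s$ starts in a round $t_s$ with anchor $u_s$ and radius $R=r_s$, where $t_1=0$, $u_1=c$, and $r_1=4\kappa$. It runs trials anchored at $u_s$ until one settles. After an escape, the radius is updated by
$$R\leftarrow\max\{M(t_s)R,\ \|v_0\|\}, \tag{4}$$
where $v_0$ is the first residual of the escaping trial. After a trial of radius $R$ settles, the next stage starts with
$$u_{s+1}=x_N,\qquad r_{s+1}=\max\{R/2,\ \omega(t_{s+1})\}. \tag{5}$$
Every stage ends, because a trial with $R\ge\kappa$ cannot escape.

*Remark 1:* The point $\Pi(x_k-\eta g_k)$ solves the auxiliary problem of [1] with $\mathbf P=\mathbf I/2$. In (3) it supplies only a direction, while the step length is learned from the trials. We relay gradients instead of averaging them because their sum may be far smaller than the summands, so a small averaging error could reverse its direction.

## IV. Main Results

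We begin with the upper bound. Define
$$E(t)=\min\Big\{\frac{\kappa}{\omega(t)},\,1+\frac2{\eta\theta}\Big\},\qquad \Gamma_T=\max_{0\le t\le T}\big\{M(t)+\log_{M(t)}E(t)\big\}.$$

*Theorem 1:* Under Assumptions 1–3, algorithm (3)–(5) satisfies, for all $i\in\mathcal V$ and $T\ge0$,
$$\mathcal R_i^d(T)\le n\delta\tau N\Big(10\kappa+3\sum_{t=0}^T\omega(t)+\frac{35000}{\nu}\,\Gamma_T\Theta_T\Big). \tag{6}$$

For a path length budget $V\in[4\kappa,\kappa(T+1)]$ and $\theta\in[0,\mu]$, put
$$Z=\min\{\kappa(T+1)/V,\ \mu/\theta\}. \tag{7}$$
Let $M_z=2\sqrt{\ln(16+z)}$. Below, $O(\cdot)$ hides only a dependence on $n,B,\delta,\sigma,\mu,\kappa$, and $a$.

*Corollary 1:* Let Assumptions 1–3 hold.

(a) If $\omega(t)=\kappa/(t+1)^2$ and $M(t)=M_{(t+1)^2}$, then for all $T\ge3$,
$$\mathcal R_i^d(T)=O\Big(1+\Theta_T\frac{\ln T}{\ln\ln T}\Big).$$

(b) If $\theta>0$, $\omega(t)=\kappa/(t+1)^2$, and $M(t)=2$, then
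$$\mathcal R_i^d(T)=O\big(1+\Theta_T\ln(2+\mu/\theta)\big).$$

(c) Suppose that $T$, $V$, and $\theta$ in (7) are known and $\Theta_T\le V$. If $\omega(t)=V/(T+1)$ and $M(t)=M_{E(t)}$, then
$$\mathcal R_i^d(T)=O\big(V\Lambda(Z)\big).$$

For the lower bound, call $o\in X$ a *vertex* if there are a linear functional $\ell$ and $A>0$ with $\|x-o\|\le A\ell(x-o)$ on $X$. Every polytope has a vertex. Call an algorithm *admissible* if it learns about $f_i^t$ only through its value, gradient, and Hessian at $x_i(t)$. Randomization, unrestricted communication, and knowledge of all parameters are allowed. Both our algorithm and that of [1] are admissible.

*Theorem 2:* Let $X$ be a compact convex set of diameter $\kappa>0$ that has a vertex. There are positive constants $\mu,\sigma,\delta,c_X$, depending only on $X$, with the following property. For every $n$, $T$, $V\in[4\kappa,\kappa(T+1)]$, $\theta\in[0,\mu]$, and every admissible algorithm, some fixed cost sequence satisfies Assumptions 2 and 3, has modulus $\theta$ and $\Theta_T\le V$, and gives
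$$\mathbb E\,\mathcal R_1^d(T)\ge c_XV\Lambda(Z). \tag{8}$$

Thus, on these problem classes, the minimax value of $\max_i\mathbb E\,\mathcal R_i^d(T)$ has exact order $V\Lambda(Z)$. For $\theta=0$ and any fixed $\epsilon>0$, the tuning in Corollary 1(a) is optimal simultaneously for all $4\kappa\le V\le\kappa T^{1-\epsilon}$. In particular, the rate $O(1+\Theta_T)$ of strongly convex problems does not extend to strongly pseudoconvex ones.

Compared with [1], the range of sublinear regret grows from $\Theta_T=o(\sqrt T/\ln T)$ to $\Theta_T=o(T\ln\ln T/\ln T)$, and to every known budget $V=o(T)$. If the minimizer is fixed, the regret is bounded however the local costs vary. Corollary 1(b) gives the rate of [5] with one transmission per round. For fixed $\theta$, that rate could also be derived from Lemma 2 and the linear convergence of the projection method [14]. The additional content of (b) is its logarithmic dependence on $1/\theta$, obtained without knowing $\theta$.

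The proofs rest on four lemmas. The first says that the negative residual points toward a target slightly inside $X$, with a uniform angle, however small the residual is.

*Lemma 3:* Let $f$ be $\mu$-strongly pseudoconvex on $X$, with $L$-Lipschitz gradient and minimizer $p$. For $x\in X$, put $d=\|x-p\|$ and $v=x-\Pi(x-\eta\nabla f(x))$.

(a) We have $\|v\|\le3d$. If $\nabla f$ has modulus $\theta>0$, then $d\le(1+2/(\eta\theta))\|v\|$.

(b) If $d>0$, then $v\ne0$. Moreover, for every $h\in[\beta d/2,2\beta d]$, the point $q=p+(h/\kappa)(c-p)$ satisfies
$$\langle v,x-q\rangle\ge\nu d\|v\|.$$

*Proof:* See Appendix A. Part (a) is a standard error bound; cf. [15]. ■

For a trial with anchor $u$ and radius $R$, let $p$ be the minimizer in its first round and let $d=\|u-p\|$. Let $D$ be the sum of $\|x^*(t+1)-x^*(t)\|$ over its rounds. Call the trial *calm* if
$$D\le\frac{\nu}{100}\max\{d,R\}. \tag{9}$$

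*Lemma 4:* If a calm trial escapes, then $d>R/3$. If it settles, then $\|x_N-p\|\le R/8$.

*Proof:* See Appendix B. ■

To analyze horizon $T$, replace $f_i^t$ by $f_i^T$ for $t>T$, and let the stage containing round $T$ finish. This leaves $\mathcal R_i^d(T)$ unchanged, and the total movement of the minimizer is then at most $\Theta_T$. Let $d_j,R_j,D_j$ refer to the trials of the stages that start by round $T$.

*Lemma 5:* These trials satisfy
$$\sum_j(d_j+R_j)\le10\kappa+3\sum_{t=0}^T\omega(t)+\frac{34200}{\nu}\Gamma_T\Theta_T .$$

*Proof:* See Appendix C. ■

*Proof of Theorem 1:* During trial $j$, the selected point is within distance $d_j+R_j+D_j$ of the current minimizer. The trial lasts at most $\tau N$ rounds, and each $f^t$ is $n\delta$-Lipschitz. Hence
$$\mathcal R_i^d(T)\le n\delta\tau N\sum_j(d_j+R_j+D_j).$$
Lemma 5 and $\sum_jD_j\le\Theta_T$ give (6). ■

*Proof of Corollary 1:* Put $l=\ln(16+z)$. From $\ln M_z\ge\frac12\ln l$ and $\ln l\le\sqrt l$, we get $M_z+\log_{M_z}z\le4\Lambda(z)$.

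In (a) and (b), $\sum_t\omega(t)\le2\kappa$. In (a), $\Gamma_T\le4\Lambda((T+1)^2)\le8\Lambda(T+1)$. In (b), $\Gamma_T\le2+\log_2(1+2/(\eta\theta))$. In (c), $\sum_{t\le T}\omega(t)=V$ and $E(t)\le(1+2/(\eta\mu))Z$, so $\Gamma_T=O(\Lambda(Z))$. Each claim now follows from (6). ■

We turn to the lower bound. Translate the vertex to the origin. Scale $\ell$, adjusting $A$, so that $\max_X\ell=\ell(\mathbf e)=1$ for some $\mathbf e\in X$. Put
$$w(x)=\frac{x-\ell(x)\mathbf e}{16A},\qquad \mu=\frac1{10280A^2}.$$
Let $\varphi$ be the $C^2$ function with $\varphi(0)=0$ and
$$\varphi'(s)=\begin{cases}-s,&s\le1,\\ s^2-3s+1,&1\le s\le2,\\ s-3,&s\ge2.\end{cases}$$
For $0<2\varepsilon\le h\le1/3$, define
$$F_h(x)=h^2\varphi\Big(\frac{\ell(x)+\varepsilon}{h}\Big)+\frac12\|w(x)\|^2,\qquad F_\circ(x)=\ell(x)+\frac\mu2\|x\|^2 .$$
The function $F_\circ$ is $\mu$-strongly convex and is minimized on $X$ at the origin.

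*Lemma 6:* On $X$, the following statements hold.

(a) $F_h$ is $\mu$-strongly pseudoconvex, and $\nabla F_h$ is $2\mu\varepsilon$-strongly pseudomonotone. The gradients and Hessians of $F_h$ and $F_\circ$ are bounded by constants depending only on $X$.

(b) The minimizer of $F_h$ is $(3h-\varepsilon)\mathbf e$. If $\ell(x)\le h/2$, then $F_h(x)-\min_XF_h\ge3h^2/2$.

(c) If $h\le h'\le1/3$ and $\ell(x)\le h/2$, then $F_h$ and $F_{h'}$ have the same value, gradient, and Hessian at $x$.

*Proof:* See Appendix D. ■

*Proof of Theorem 2:* Give the whole cost to agent 1 and the zero function to the other agents. It suffices to construct a distribution on permitted sequences, independent of the algorithm, under which (8) holds on average. By conditioning on its random choices, we may take the algorithm to be deterministic. We choose $\delta$ and $\sigma$ to bound the derivatives of all functions used below.

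Suppose first that $Z<48$. In each of the first $\lfloor V/\kappa\rfloor$ rounds, choose $\frac\mu2\|x\|^2$ or $\frac\mu2\|x-\mathbf e\|^2$ by a fair coin, and then keep the last choice. The path length is at most $V$, and each of these rounds has expected regret at least $\mu\|\mathbf e\|^2/8$. Since $\Lambda(Z)\le\Lambda(48)$, this proves (8).

Now let $Z\ge48$, and let $K\ge2$ be the largest integer with $3K^{2K}\le Z$. Maximality gives $\ln(16+Z)=O(K\ln K)$, so $\Lambda(Z)\le CK$ for an absolute constant $C$. Set
$$h_s=\tfrac13K^{2(s-K)}\ \ (0\le s\le K),\qquad \varepsilon=\frac{h_0}2,\qquad J=\Big\lfloor\frac{T+1}K\Big\rfloor,\qquad \pi=\frac V{32\kappa J}.$$
The modulus in Lemma 6(a) is $\mu h_0\ge\mu/Z\ge\theta$. Since $K\le T+1$, we have $J\ge(T+1)/(2K)$, and so $\pi\le K/(16Z)\le K^{1-2K}/48$.

Split the first $JK$ rounds into $J$ episodes of length $K$. For $1\le s\le K+1$, *scenario $s$* uses $F_{h_{s-1}}$ in the first $s-1$ rounds of an episode and $F_\circ$ in the others. Give scenario $K+1$ probability $\pi$, and give scenario $s\in\{2,\dots,K\}$ probability $\pi K/h_s$. Scenario 1 receives the remainder. This remainder is at least $\pi K/h_1$, because
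$$\pi+\sum_{s=1}^K\frac{\pi K}{h_s}\le\pi(1+4K^{2K-1})<1 .$$

*Regret in one episode.* Fix the past, and let $y_1,\dots,y_K$ be the states that agent 1 would select in scenario $K+1$. If $\ell(y_s)\le h_s/2$ for all $s$, then by Lemma 6(b) that scenario has regret at least $K/6$.

Otherwise, take the first $s$ with $\ell(y_s)>h_s/2$. All earlier states satisfy $\ell(y_k)\le h_{s-1}/2$. By Lemma 6(c), scenarios $s$ and $K+1$ give identical feedback before round $s$. Thus agent 1 also selects $y_s$ in scenario $s$, where it incurs regret $F_\circ(y_s)>h_s/2$. In both cases, the expected regret of the episode is at least $\pi K/6$.

*Path length.* Assign charge $6\kappa h_{s-1}$ to scenario $s\ge2$, and charge zero to scenario 1. By routing every change of minimizer through the origin, we see that the total charge bounds the path length. Each charge is at most $2\kappa$, and its mean is at most
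$$2\kappa\pi+\sum_{s=2}^K\frac{\pi K}{h_s}\cdot\frac{6\kappa h_s}{K^2}\le8\kappa\pi .$$
Call an episode active if the charge accumulated before it is at most $V/2$. Draw a fresh scenario in each active episode, and use $F_\circ$ at all other times. Then $\Theta_T\le V/2+2\kappa\le V$ for every outcome.

The expected total charge is at most $8\kappa\pi J=V/4$. By Markov's inequality, each episode is active with probability at least $1/2$. The regret of every round is nonnegative, so
$$\mathbb E\,\mathcal R_1^d(T)\ge\frac J2\cdot\frac{\pi K}6=\frac{VK}{384\kappa},$$
which proves (8). ■

*Remark 2:* Unlike the algorithm of [1], ours uses the agents' labels and upper bounds on $n$, $B$, $L$, and $1/\mu$. If $n$ is overestimated, empty slots contribute zero. Knowledge of these bounds can be traded for an arbitrarily slowly growing factor. Restart at predetermined times, and use the guess $k$ for all four quantities in the $k$th run. The finitely many runs with invalid guesses cost a constant, since all states lie in $X$. In each later run, Corollary 1(a) holds with an additional factor $O(k^9)$, by (2) and (6). If $k(T)$ runs have started by time $T$, the regret is $O(k(T)^{10}(1+\Theta_T\Lambda(T)))$, with a constant that also depends on the restart times. These times can make $k(T)$ grow as slowly as desired.

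## V. Example

The following example shows why a different algorithm is needed. Take $X=[0,1]$, two agents with all weights equal to $1/2$, and
$$f_1^t=f_2^t=f/2,\qquad f(x)=-x^2/2-\varepsilon x,\qquad 0<\varepsilon\le1 .$$
Here $f'(x)(y-x)\ge0$ means $y\le x$, in which case
$$f(y)-f(x)\ge(x^2-y^2)/2\ge(x-y)^2/2.$$
Thus Assumptions 1–3 hold with $\mu=\kappa=\delta=1$ and $\sigma=1/2$, for every $\varepsilon$. The minimizer is always $1$, so $\Theta_T=0$. However, taking $x=1$ and $y=0$ in Definition 2 shows that $\theta\le\varepsilon$. It is known that these two notions are not equivalent; see [16].

Run the algorithm of [1] from $x_1(0)=x_2(0)=0$, with $\mathbf P=1$ and learning rate $\alpha/\sqrt{t+1}$. The two states coincide and obey
$$x(t+1)=\Pi\Big(x(t)+\frac{\alpha\,(x(t)+\varepsilon)}{4\sqrt{t+1}}\Big).$$
Hence $x(t)+\varepsilon\le\varepsilon\exp(\alpha\sqrt T/2)$ for $t\le T$. For $\varepsilon=\frac12\exp(-\alpha\sqrt T/2)$, the state never exceeds $1/2$, and the regret is at least $3(T+1)/8$.

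Therefore, the constant $\mu$ in [1, Theorem 1] has to be read as a strong pseudomonotonicity modulus, which is how the proof there uses it. On the same example, Corollary 1(a) bounds the regret of (3)–(5) by a constant independent of $T$ and $\varepsilon$.

## VI. Conclusion

We have shown that online distributed optimization with strongly pseudoconvex-sum costs admits dynamic regret $O(1+\Theta_T\ln T/\ln\ln T)$ over $B$-strongly connected directed graphs. On sets with a vertex, and with feedback at the selected states, the minimax regret has order $V\Lambda(\min\{\kappa(T+1)/V,\mu/\theta\})$.

The bounds match in $T$, $V$, and $\theta$. The constant in (6) is polynomial in $n$, $B$, $L/\mu$, and $1/a$, but it is large and has not been optimized. Its best form remains open. So do the minimax rates for sets without a vertex and for agents that may evaluate gradients away from their states.

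## Appendix

### A. Proof of Lemma 3

Put $z=x-v$, $e=\|z-p\|$, and $b=\langle\nabla f(z),z-p\rangle$. By (1), $b\ge0$. The projection inequality gives $\langle v-\eta\nabla f(x),z-y\rangle\ge0$ for $y\in X$. Since $\eta L=\nu/2$, it follows that
$$\langle v,z-y\rangle\ge\eta\langle\nabla f(z),z-y\rangle-\tfrac\nu2\|v\|\,\|z-y\|,\qquad y\in X. \tag{10}$$

(a) Lemma 1 and nonexpansiveness of $\Pi$ give $e\le(1+\eta L)d\le3d/2$. Hence $\|v\|\le d+e\le3d$. Taking $y=p$ in (10) gives $\eta b\le2\|v\|e$. If $\theta>0$, optimality of $p$ and Definition 2 give $b\ge\theta e^2$. Thus $e\le2\|v\|/(\eta\theta)$, and the claim follows from $d\le\|v\|+e$.

(b) If $v=0$, the projection inequality gives $\langle\nabla f(x),p-x\rangle\ge0$. Then $f(p)>f(x)$, which is impossible. So $v\neq0$, and we distinguish two cases.

*Case 1: $\|v\|\ge d/2$ or $b\ge\mu e^2/4$.* We claim that $\|v\|^2+\eta b\ge3\beta d\|v\|$. This is clear if $\|v\|\ge d/2$. Otherwise $e\ge d/2$, and
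$$\|v\|^2+\eta b\ge\|v\|^2+9\beta^2e^2\ge6\beta e\|v\|\ge3\beta d\|v\|.$$
Using (10) with $y=p$, together with $\|q-p\|\le h\le2\beta d$, we obtain
$$\langle v,x-q\rangle\ge\|v\|^2+\eta b-\nu d\|v\|-2\beta d\|v\|\ge(\beta-\nu)d\|v\|\ge\nu d\|v\|.$$

*Case 2: $\|v\|<d/2$ and $b<\mu e^2/4$.* Then $e>d/2$. Let $\rho=\mu e/(5L)\le e/5$. We first show that
$$\langle\nabla f(z),z-y\rangle\ge0\quad\text{for all }y\in X\text{ with }\|y-p\|\le\rho. \tag{11}$$
Suppose that this fails at $y$. Since $b\ge0$, some $y'$ on the segment from $p$ to $y$ satisfies $\langle\nabla f(z),z-y'\rangle=0$. Definition 1 and (1) give $f(y')\ge f(z)\ge f(p)+\mu e^2/2$. On the other hand, $\langle\nabla f(z),y'-p\rangle=b$. Integrating the gradient from $p$ to $y'$ therefore gives
$$f(y')-f(p)\le b+L(e+\rho/2)\rho<(0.25+0.22)\mu e^2,$$
a contradiction. This proves (11).

Now take
$$y=q+ah\frac v{\|v\|}=p+\frac h\kappa\Big(c+a\kappa\frac v{\|v\|}-p\Big).$$
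The vector $v$ is a difference of points of $X$, so $c+a\kappa v/\|v\|\in X$. Since $h\le\kappa$, we get $y\in X$. Also, $\|y-p\|\le h\le4\beta e\le\rho$ and $\|z-y\|\le e+\rho\le2d$. By (10) and (11), $\langle v,z-y\rangle\ge-\nu d\|v\|$. Consequently,
$$\langle v,x-q\rangle=\|v\|^2+\langle v,z-y\rangle+ah\|v\|\ge\Big(\frac{a\beta}2-\nu\Big)d\|v\|=\nu d\|v\|.\qquad ■$$

### B. Proof of Lemma 4

For $\rho\ge0$, put $q(\rho)=p+(\beta\rho/\kappa)(c-p)$. This map is $\beta$-Lipschitz. The continuous function $\rho\mapsto\rho-\|x-q(\rho)\|$ is nonpositive at zero and increases at rate at least $1-\beta$. It therefore has a unique zero $\Phi(x)$, which satisfies
$$(1-\beta)\Phi(x)\le\|x-p\|\le(1+\beta)\Phi(x),\qquad |\Phi(x)-\Phi(y)|\le\frac{\|x-y\|}{1-\beta}. \tag{12}$$
Moreover, $\|x-q(\rho)\|\le\rho$ implies $\Phi(x)\le\rho$.

Let $\lambda=\nu R/24$, and consider a step of the trial from $x_k$. Recall that $\|x_k-u\|\le R$. If $\|x_k-p\|<R/10$, then
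$$\Phi(x_{k+1})\le\frac{R/10+\lambda}{1-\beta}\le\frac R9 .$$

Suppose instead that $\|x_k-p\|\ge R/10$, and let $\rho=\Phi(x_k)$. Then $\max\{d,R\}\le11\|x_k-p\|\le12\rho$. Hence $\lambda\le\nu\rho/2$ and, by (9), $D\le\nu\rho/8$.

Let $p'$ minimize the cost whose gradient is $g_k$. Since $\|p'-p\|\le D$, the distance $d'=\|x_k-p'\|$ lies in $[0.9\rho,1.1\rho]$. Lemma 3(b) thus applies to this cost with $h=\beta\rho\le\kappa$. Its target $p'+(h/\kappa)(c-p')$ is within distance $D$ of $q(\rho)$, so
$$\Big\langle\frac{v_k}{\|v_k\|},x_k-q(\rho)\Big\rangle\ge\nu d'-D\ge\tfrac34\nu\rho .$$
Since $q(\rho)\in X$ and $\|x_k-q(\rho)\|=\rho$, update (3) yields
$$\|x_{k+1}-q(\rho)\|^2\le\rho^2-\tfrac32\nu\lambda\rho+\lambda^2\le\rho^2-\nu\lambda\rho\le(\rho-\nu\lambda/2)^2 .$$
For $\rho'=\rho-\nu\lambda/3$, it follows that
$$\|x_{k+1}-q(\rho')\|\le\rho-\nu\lambda/2+\beta\nu\lambda/3\le\rho'.$$
Thus $\Phi(x_{k+1})\le\Phi(x_k)-\nu^2R/72$.

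By induction, every iterate computed in the trial, including the last, satisfies
$$\Phi(x_k)\le\max\{\Phi(u)-k\nu^2R/72,\ R/9\}. \tag{13}$$
If $d\le R/3$, then (12) and (13) give
$$\|x_k-u\|\le\frac R3+\frac{1+\beta}{1-\beta}\cdot\frac R3<R,$$
so the trial cannot escape.

If the trial settles, then (12) gives $\Phi(x_N)\ge\Phi(u)-R/(1-\beta)>\Phi(u)-2R$. Since $N\nu^2/72\ge2$, inequality (13) forces $\Phi(x_N)\le R/9$. Therefore $\|x_N-p\|\le(1+\beta)R/9\le R/8$. ■

### C. Proof of Lemma 5

Let $\Delta_s$ be the sum of $D_j$ over stage $s$, let $\Delta_0=0$, and put $W_s=300(\Delta_{s-1}+\Delta_s)/\nu$. Then
$$\sum_sW_s\le600\,\Theta_T/\nu. \tag{14}$$

*Step 1: Distances within a stage.* We show that every trial $j$ of stage $s$ satisfies
$$d_j\le r_s/4+W_s. \tag{15}$$
For $s=1$, this follows from $r_1=4\kappa$. For $s>1$, let $p,d,R$ belong to the last trial of stage $s-1$. If that trial is calm, Lemma 4 and (5) give $\|u_s-p\|\le R/8\le r_s/4$. If it is not calm, then $\|u_s-p\|\le d+R\le200\Delta_{s-1}/\nu$. Every minimizer in stage $s$ is within distance $\Delta_{s-1}+\Delta_s$ of $p$. This proves (15).

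*Step 2: Cost of a stage.* Number the trials of stage $s$ by $1,\dots,k$. Write $W=W_s$, $M=M(t_s)$, and $E=E(t_s)$. If $k=1$, then $R_1=r_s$ and $d_1+R_1\le5r_s/4+W$.

Let $k\ge2$. Each trial $j<k$ escapes. If it is calm, then $R_j<3d_j$ by Lemma 4. If it is not, then $R_j\le W$ by (9). For $j=1$, together with (15), this gives
$$r_s\le\max\{3r_s/4+3W,\ W\},$$
so $r_s\le12W$. Hence $d_j\le4W$ for all $j\le k$, and $R_{k-1}\le12W$. By (4) and Lemma 3(a),
$$R_j\le12WM^{j+1-k}\quad(j<k),\qquad R_k\le12MW. \tag{16}$$
Since $M\ge2$, we obtain $\sum_jR_j\le24W+12MW\le24MW$.

Next, $d_j\le ER_{j+1}$ for $j<k$. Indeed, $d_j\le\kappa$ and $R_{j+1}\ge r_s\ge\omega(t_s)$, which covers the first term in the definition of $E$. When $\theta>0$, the second term is covered by (4) and Lemma 3(a). Thus (16) gives
$$d_j\le12WEM^{j+2-k},\qquad j\le k-2.$$
Let $i_0=\lceil\log_ME\rceil$. The distances with $j\le k-2-i_0$ sum to at most $24W$. At most $i_0+2$ distances remain, and each is at most $4W$. Therefore
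$$\sum_jd_j\le(4\log_ME+36)W\le(4\log_ME+18M)W .$$
For every $k\ge1$, we have now shown that
$$\sum_{j=1}^k(d_j+R_j)\le\tfrac54r_s+42\Gamma_TW_s,\qquad R_k\le r_s+12\Gamma_TW_s. \tag{17}$$

*Step 3: Summation.* By (5) and (17), $r_{s+1}\le r_s/2+6\Gamma_TW_s+\omega(t_{s+1})$. Sum this over the indices with $t_{s+1}\le T$, and use $r_1=4\kappa$. This gives
$$\sum_sr_s\le8\kappa+12\Gamma_T\sum_sW_s+2\sum_{t=0}^T\omega(t).$$
Summing the first inequality of (17) now yields
$$\sum_j(d_j+R_j)\le10\kappa+\tfrac52\sum_{t=0}^T\omega(t)+57\Gamma_T\sum_sW_s .$$
The lemma follows from (14). ■

### D. Proof of Lemma 6

On $[0,\infty)$, the function $\varphi$ decreases up to $s=3$ and increases afterward, and $\varphi(1)-\varphi(3)=5/3$. Also, $w$ vanishes on the segment from $0$ to $\mathbf e$. If $\ell(x)\le h/2$, then $(\ell(x)+\varepsilon)/h\le1$. These facts give (b). At such a point, $F_h$ and $F_{h'}$ both agree to second order with $-\frac12(\ell(x)+\varepsilon)^2+\frac12\|w(x)\|^2$, which gives (c). The derivative bounds in (a) follow from $|\varphi''|\le1$ and $|\varphi'(s)|\le|s|$.

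For the rest of (a), note that $\|\mathbf e\|\le A$, so $\|w(x)\|\le\ell(x)/8$ on $X$. Fix distinct $x,y\in X$. For $s\in[0,1]$, put
$$x_s=x+s(y-x),\qquad \xi(s)=F_h(x_s),\qquad U_s=\ell(x_s)+\varepsilon>0.$$
Let $\alpha=\ell(y-x)$, $\mathbf b=w(y-x)$, and $Q=\alpha^2+\|\mathbf b\|^2$. Since $y-x=\alpha\mathbf e+16A\mathbf b$, we have $\|y-x\|^2\le257A^2Q$. Moreover,
$$\xi'(s)=h\varphi'(U_s/h)\alpha+\langle w(x_s),\mathbf b\rangle,\qquad \xi''(s)=\varphi''(U_s/h)\alpha^2+\|\mathbf b\|^2 .$$
Assume that $\xi'(0)\ge0$. We claim that
$$\xi'(s)\ge\frac Q{20}\min\{s,\ 1-s+\varepsilon\},\qquad 0\le s\le1. \tag{18}$$

If $\|\mathbf b\|\ge2|\alpha|$, then $\xi''\ge\|\mathbf b\|^2-\alpha^2\ge3Q/5$, and (18) follows.

Suppose that $\|\mathbf b\|<2|\alpha|$. Then $Q\le5\alpha^2$ and $|\langle w(x_s),\mathbf b\rangle|\le U_s|\alpha|/4$. Wherever $U_s\ge2h$, we have $\xi''(s)=Q$. Wherever $U_s\le2h$, we have $h\varphi'(U_s/h)\le-U_s/2$, and hence
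$$-\operatorname{sign}(\alpha)\,\xi'(s)\ge U_s|\alpha|/4>0. \tag{19}$$

If $\alpha>0$, then (19) and $\xi'(0)\ge0$ force $U_0>2h$. Thus $\xi''=Q$ on $[0,1]$, and $\xi'(s)\ge sQ$.

If $\alpha<0$, then $U_s$ is decreasing. When $U_s\ge2h$, we have $\xi''=Q$ on $[0,s]$, and again $\xi'(s)\ge sQ$. When $U_s<2h$, use $U_1\ge\varepsilon$ and $|\alpha|\le1$ to get
$$U_s=U_1+(1-s)|\alpha|\ge(1-s+\varepsilon)|\alpha|.$$
Then (19) gives $\xi'(s)\ge(1-s+\varepsilon)Q/20$. This proves (18).

Integrating (18) gives
$$F_h(y)-F_h(x)\ge Q/80\ge\tfrac\mu2\|y-x\|^2.$$
Taking $s=1$ in (18) gives
$$\langle\nabla F_h(y),y-x\rangle\ge\varepsilon Q/20\ge2\mu\varepsilon\|y-x\|^2.\qquad ■$$
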